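# Identifiability from Stationary Covariance in Sparse Linear SDEs with Many Latent Variables and No Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional data from a system in equilibrium can be modeled by the stationary law of a linear stochastic differential equation (SDE). When some variables are latent, confounded direct effects have so far been recovered from the stationary covariance through root instruments, with the graph and the diffusion known. We show that large sparse systems need none of these. If the graph on $n$ observed variables is strongly connected and has bounded degree, their covariance generically determines this graph and all its direct effects, up to time scale, despite order $\sqrt n$ exogenous confounders. For order $n$ latent variables with arbitrary feedback, we determine exactly which sparse drifts are compatible with the covariance, and we derive a matching criterion for individual effects. Both orders are optimal. We also prove that the generic rank of a cross-covariance block is a matching number, which settles the rank condition for root instruments in every graph.

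## 1 Introduction

Many dynamical systems can be measured only once. Sequencing a cell, for example, destroys it. The data are then independent draws from an equilibrium distribution, and stationary SDEs give them a causal model that allows feedback (Varando and Hansen, 2020; Lorch et al., 2024). In the linear case, the direct effects are the entries of the drift matrix, which is tied to the covariance by the continuous Lyapunov equation.

If every variable is observed, this equation is linear in the unknown drift. Dettling et al. (2023) proved that it has a unique solution when the diffusion is known and the drift is supported on a known graph without 2-cycles. Latent variables make the problem nonlinear, because unknown coefficients now multiply unobserved covariances.

Garcez Vicente and Salehkaleybar (2026) addressed this difficulty with instrumental variables. To identify the effects on a variable $y$, they use observed root vertices that are independent of the latent parents of $y$, at least one for each observed parent. A strongly connected network has no such vertex. It has no roots, and each confounder is correlated with every observed variable. This leaves open whether a snapshot of a confounded feedback network determines its direct effects.

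We show that it does when the network is large and sparse, and we find how many latent variables can be tolerated. The reason is that each variable filters its inputs at its own rate, so the rest of the network holds information that would otherwise require a time series. We prove the following results, with no restriction on 2-cycles.

- With a number of latent variables proportional to the number $n$ of observed ones, the sparse drifts compatible with the covariance are characterized by a single rank inequality (Theorem 2). The graph and the diffusion are unknown, and the latent variables may be confounders, mediators or parts of feedback loops.
- For a known graph, a matching condition identifies a given effect. It is also necessary when the parents of the latent variables are unrestricted (Corollary 3).
- With order $\sqrt n$ exogenous confounders, attached to a strongly connected network in any way, all observed direct effects are identified up to time scale (Theorem 3). The orders $n$ and $\sqrt n$ cannot be improved (Proposition 2).
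- In every graph, the generic rank of a cross-covariance block is a matching number (Theorem 1). This gives a necessary and sufficient graphical form of the instrument rank condition (Corollary 1).

## 2 Related Work

**Fully observed stationary SDEs.** Graphical continuous Lyapunov models go back to Fitch (2019) and Varando and Hansen (2020). Dettling et al. (2023) studied identifiability of the drift, and Garcez Vicente and Salehkaleybar (2026) gave sufficient conditions for graphs with 2-cycles. Améndola et al. (2025) characterized equivalence of acyclic graphs, and Boege et al. (2025) characterized conditional independence. Unknown diffusions can be handled with non-Gaussian noise (Recke and Hansen, 2026) or interventions (Salehkaleybar, 2026). Like Recke and Hansen, we specialize the drift to an acyclic subgraph to establish a generic property.

**Partial observation.** Van Seeventer and Salehkaleybar (2026) studied the signs of effects, including in small graphs with a latent variable. The instrumental methods of Mogensen (2023) and Pennig et al. (2026) use temporal information. Sparse plus low-rank decompositions handle latent variables in undirected Gaussian models (Chandrasekaran et al., 2012) and in SDEs observed along trajectories (Jalali and Sanghavi, 2012). These two works require the latent influence to be spread over many variables, which Theorems 2 and 3 do not.

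The form of equation (2) below is familiar from the theory of state covariances (Georgiou, 2002). Zare et al. (2017) related the inertia of its low-rank term to the number of input channels when the drift is known. Lemma 1 and Proposition 2(a) are versions of these ideas. Theorem 1 is the counterpart of trek separation in structural equation models (Sullivant et al., 2010).

## 3 Preliminaries

### 3.1 Stochastic differential equations

Consider $dX(t)=MX(t)\,dt+C^{1/2}dW(t)$ on $\mathbb R^V$, with stable drift $M=(m_{ij})$ and positive diagonal diffusion $C$. The stationary law is centered Gaussian, and its covariance solves
$$M\Sigma+\Sigma M^\top+C=0. \tag{1}$$
Conversely, Lyapunov's theorem says that $M$ is stable whenever (1) holds with $\Sigma,C\succ0$.

The variables split into observed and latent ones, $V=O\sqcup L$, with $n=|O|$. Write
$$A=M_{OO},\qquad B=M_{OL},\qquad S=\Sigma_{OO},\qquad Y=\Sigma_{LO}.$$
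With $\operatorname{sym}(X)=X+X^\top$, the observed block of (1) reads
$$\operatorname{sym}(AS+BY)+C_{OO}=0. \tag{2}$$
We write $\mathbb R^P$ for the vectors supported on $P$, $\operatorname{col}$ for the column space, and $N_I$ for the rows of a matrix $N$ indexed by $I$.

#### 3.1.1 Graphical Representation

The drift is supported on a directed graph $G=(V,E)$ containing all self-loops: $m_{ji}=0$ unless $i\to j\in E$. Each vertex $x$ thus belongs to its own set of children $\operatorname{Ch}(x)$. Two vertices are *joined by a trek* if they have a common ancestor. Otherwise their covariance vanishes, as $\Sigma=\int_0^\infty e^{tM}Ce^{tM^\top}dt$ shows. An *out-tree* is a tree with all edges directed away from its root.

#### 3.1.2 Problem Formulation

Fix $\Delta\ge2$. A square matrix is *sparse* if each row and each column has at most $\Delta-1$ nonzero off-diagonal entries.

**Definition 1 (Explanation).** An *explanation* of $S$ consists of a stable $M'$ and a positive definite $C'$, indexed by $O\sqcup L'$, such that $A'=M'_{OO}$ is sparse, $C'_{OO}$ is diagonal, and $\Sigma'_{OO}=S$. It is *exogenous* if $M'_{L'O}=0$ and $C'_{L'O}=0$.

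Primes always refer to an explanation. Its graph, diffusion and number of latent variables may differ from the true ones. Since $(cM,cC)$ gives the same covariance for every $c>0$, the time scale cannot be identified unless $C$ is known.

**Definition 2 (Genericity).** A property holds *generically* if it holds for all admissible $(M,C)$ outside the zero set of a nonzero polynomial.

Only the true parameters are generic in our statements, while the explanations are arbitrary. The conclusions are invariant under rescaling the variables, so they also hold for each fixed $C$ and generic $M$.

Equation (2) is the only constraint on the observed rows of an explanation.

**Lemma 1 (Completion).** *Let $S\succ0$, let $C'_{OO}$ be positive diagonal, and suppose that $\operatorname{sym}(A'S+B'Y')+C'_{OO}=0$. Then some stable $M'$ with observed rows $[A',B']$ and some positive diagonal extension $C'$ of $C'_{OO}$ give $\Sigma'_{OO}=S$.*

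*Proof.* Complete $S$ and $Y'$ to $\Sigma'\succ0$ by choosing $\Sigma'_{L'L'}$ large. Write $[A',B']\Sigma'=[X_1,X_2]$. Take any $X_3$ for which $C'_{L'L'}=-\operatorname{sym}(X_3)$ is positive diagonal, and set
$$M'=\begin{pmatrix}X_1&X_2\\-X_2^\top&X_3\end{pmatrix}(\Sigma')^{-1}.$$
Then (1) holds, so $M'$ is stable. ∎

**Proofs.** Every proof that is omitted or sketched in the main text is given in full in the Appendix.

## 4 Generic Ranks of the Stationary Covariance

In structural equation models, a small set of vertices that blocks all treks forces low rank. Stationary SDEs have no such constraint.

**Theorem 1 (Rank equals matching number).** *Let $G$ be any graph and let $I,J\subseteq V$ be disjoint. Generically, $\operatorname{rank}\Sigma_{IJ}$ is the largest number of disjoint pairs $(i,j)\in I\times J$ that are joined by treks. The treks themselves may intersect.*

*Proof sketch.* As a rational function of $M$, the covariance has a pole where two eigenvalues sum to zero. We create one such resonance for each matched pair while keeping the coupling weak. After rescaling, $\Sigma$ tends to the adjacency matrix of the matching. ∎

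The instrumental method of Garcez Vicente and Salehkaleybar (2026) requires $\operatorname{rank}\Sigma_{PZ}=|P|$, where $P$ consists of the target and its observed parents. They characterized this condition for direct instruments and gave a sufficient condition in terms of disjoint paths. A root is joined by a trek precisely to its descendants, so Theorem 1 settles the general case.

**Corollary 1.** *Let $Z$ be a set of roots disjoint from $P$. Generically, $\operatorname{rank}\Sigma_{PZ}=|P|$ if and only if the vertices of $P$ can be assigned distinct ancestors in $Z$.*

In particular, all paths from $Z$ to $P$ may pass through one intermediate vertex, however large $P$ is.

We also need a version that involves powers of the drift. For $P\subseteq V$, let $\mathcal K_h(P)=\sum_{j=0}^hM^j\mathbb R^P$.

**Lemma 2.** *Let $h\ge1$, and suppose that every vertex is joined by treks to more than $4(h+1)|P|+4h^2$ vertices. Generically, for all $\alpha_0,\dots,\alpha_h\in\mathbb R^P$,*
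$$\sum_{j=0}^hM^j\Sigma\alpha_j\in\mathcal K_h(P)\quad\Longrightarrow\quad\sum_{j=0}^h(-M^\top)^j\alpha_j=0 .$$

## 5 Causal Effect Identification without Instruments

Let $k\ge1$ be an integer. We use the following assumptions.

- **(A1)** Each observed vertex has at most $\Delta$ observed parents and at most $\Delta$ observed children, itself included. Moreover, $|L|\le k$ and $n\ge800\Delta^4k$.
- **(A2)** $G$ contains an out-tree $T$ that covers $O$ and in which each vertex has at most $\Delta$ children.
- **(A3)** Each latent vertex is joined by treks to at least $150\Delta^2k$ vertices.

Latent vertices may have any degree in $G$, and $T$ may pass through them. Latent vertices without observed descendants do not affect $S$ and can be discarded. After this, (A2) and (A3) follow from (A1) whenever the induced graph $G[O]$ is strongly connected.

### 5.1 The Identified Set

**Theorem 2 (Exact identified set).** *Under (A1)–(A3), the following holds generically. For every sparse $A'$ and every $\ell\le k$, there is an explanation of $S$ with observed drift $A'$ and at most $\ell$ latent variables if and only if*
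$$\operatorname{rank}\,[A'-cA,\ B]\le\ell\quad\text{for some }c>0 .$$
*Moreover, every explanation with at most $k$ latent variables satisfies*
$$\operatorname{rank}\,[A'-cA,\ B]\le\operatorname{rank}B', \tag{3}$$
*where $c$ is such that $C'_{ii}=cC_{ii}$ for all but at most $17\Delta^2k$ observed vertices.*

Thus the smallest number of latent variables that explains $S$ is $\operatorname{rank}B$. With that number, $A$ is determined up to time scale and columns in $\operatorname{col}B$. Each further direction of change costs exactly one more latent variable.

The main step is to show that a competing drift can differ from the true one only near a few vertices.

**Proposition 1 (Localization).** *Under (A1) and (A2), the following holds generically. Let $N$ be sparse and $D$ diagonal, with $\operatorname{rank}(\operatorname{sym}(NS)+D)\le2k$. Then there are a scalar $c$ and a set $P\subseteq O$ with $|P|\le17\Delta^2k$ such that $N-cA$ and $D-cC_{OO}$ vanish outside $P\times P$.*

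*Proof sketch.* We let the edges outside $T$ tend to zero. Theorem 1 shows that most rows of $N-cA$ have the same order of magnitude, so they survive in the limit. On the tree, the low-rank condition determines most rows from $O(k\Delta^2)$ numbers. We then find an edge whose parameters are algebraically independent of these numbers. The equations at this one edge force many rows of $N$ to be proportional to those of $A$. ∎

*Proof of Theorem 2.* Take an explanation with at most $k$ latent variables, and let $R=\operatorname{sym}(B'Y')$. By (2), $\operatorname{sym}(A'S)+C'_{OO}=-R$ has rank at most $2k$. Proposition 1 supplies $c$ and $P$, and $c>0$ because $C'_{ii}=cC_{ii}$ for $i\notin P$. Put
$$Z=[cA-A',\ cB],\qquad \mathcal B=\mathbb R^P+\operatorname{col}B\subseteq\mathbb R^O .$$
Comparing the two copies of (2) gives $R=\operatorname{sym}(Z\Sigma_{VO})+cC_{OO}-C'_{OO}$. Since $\operatorname{col}Z\subseteq\mathcal B$,
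$$R\xi=Z\Sigma_{VO}\,\xi\in\mathcal B\qquad\text{for all }\xi\in\mathcal B^\perp. \tag{4}$$
With respect to $\mathcal B\oplus\mathcal B^\perp$, the matrix $R$ therefore has the form $\left(\begin{smallmatrix}*&J\\J^\top&0\end{smallmatrix}\right)$, where $J$ is the restriction of $Z\Sigma_{VO}$ to $\mathcal B^\perp$. Hence $\operatorname{rank}R\ge2\operatorname{rank}J$.

A vector $z$ in the row space of $Z$ is supported on $P\cup L$, a set of size at most $18\Delta^2k$. By (A2) and (A3), Lemma 2 with $h=1$ holds generically for all such sets. If $\Sigma_{OV}z\in\mathcal B$, then $\Sigma z\in\mathcal K_1(P\cup L)$, and so $z=0$. It follows that $\operatorname{rank}J=\operatorname{rank}Z$. As $\operatorname{rank}R\le2\operatorname{rank}B'$, this proves (3) and necessity.

Conversely, if $\operatorname{rank}Z\le\ell$, factor $Z=B'F$ where $B'$ has $\ell$ columns, and set $Y'=F\Sigma_{VO}$. Then $A'S+B'Y'=c(AS+BY)$. Apply Lemma 1 with $C'_{OO}=cC_{OO}$. ∎

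### 5.2 Graphical Conditions

For $X\subseteq O$, let $\nu(X)$ be the size of a largest matching formed by edges from $L$ to $X$. The entries of $B$ are free parameters, so generically $\operatorname{rank}B_X=\nu(X)$.

**Corollary 2 (Unknown graph).** *Assume (A1)–(A3), and suppose that $\nu(X)=|L|$ whenever $|O\setminus X|\le2\Delta$. Generically, every explanation has at least $|L|$ latent variables, and those with exactly $|L|$ satisfy $A'=cA$ for some $c>0$.*

*Proof.* The first claim follows from (3). If $|L'|=|L|$, then (3) puts each column of $A'-cA$ in $\operatorname{col}B$. Such a column has at most $2\Delta$ nonzero entries, so it vanishes by the hypothesis on $\nu$. ∎

We next take $G$ and $C$ as known, which is the setting of Garcez Vicente and Salehkaleybar (2026).

**Corollary 3 (Matching criterion).** *Assume (A1)–(A3). Let $x\to y$ be an edge between observed vertices, and let $X=O\setminus\operatorname{Ch}(x)$. Given $G$ and $C$, the effect $m_{yx}$ is generically identifiable from $S$ if*
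$$\nu(X\cup\{y\})=\nu(X).$$
*The condition is also necessary if the latent rows of $M$ are unrestricted, that is, if every vertex is a parent of every latent vertex.*

*Proof.* Let $M'$ be supported on $G$ and give the same $S$. Then $c=1$ and $\operatorname{rank}B'\le\nu(O)=\operatorname{rank}B$. By (3), column $x$ of $A'-A$ equals $B\gamma$ for some $\gamma$, and the support of this column forces $B_X\gamma=0$. Under the condition, $B_y$ lies in the row space of $B_X$. Hence $m'_{yx}-m_{yx}=B_y\gamma=0$.

If the condition fails, choose $\gamma$ with $B_X\gamma=0$ and $B_y\gamma\neq0$. Set
$$A'=A+\theta B\gamma e_x^\top,\qquad B'=B,\qquad Y'=Y-\theta\gamma e_x^\top S .$$
For small $\theta$, the construction in Lemma 1 works with $\Sigma'_{LL}=\Sigma_{LL}$ and $X_3=(M\Sigma)_{LL}$. It gives a curve of drifts on $G$ through $M$, along which $S$ and $C$ are constant and $m_{yx}$ varies. ∎

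For example, suppose there is one latent variable and it acts on $y$. Then $m_{yx}$ is identified as soon as this variable also acts on an observed vertex outside $\operatorname{Ch}(x)$.

### 5.3 Exogenous Confounders

Corollary 3 does not cover a confounder whose only children are $x$ and $y$. However, the competing models constructed in its proof let the observed variables act on the latent ones. If this is excluded, every effect is identified.

**Theorem 3 (Identification of all effects).** *Assume (A1). Suppose that $G[O]$ is strongly connected and that no latent vertex has an observed parent. Generically, every exogenous explanation with at most $k$ latent variables satisfies $A'=cA$ for some $c>0$, provided that either*

1. *$n\ge300\Delta^2k^2$; or*
2. *$\nu(O)=|L|$ and $|L'|\le|L|$.*

*If $C'_{OO}=C_{OO}$, then $c=1$.*

*Proof sketch.* Exogeneity makes the row space of $Y'$ nearly invariant under $A$. Through Lemma 2, each row of $A'-cA$ then lies in an $A^\top$-invariant subspace of dimension at most $k$. On a strongly connected graph, such a subspace generically contains no nonzero vector of small support. ∎

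**Remark.** Case 1 places no condition on the children of the confounders or on the edges among them. Every observed variable may be confounded. Neither the confounded variables nor the exact number of confounders need be known.

## 6 Restrictiveness of Theorems 2 and 3

For fixed $\Delta$, both bounds on the number of latent variables have the right order.

**Proposition 2.** *Let $n\ge3$.*

*(a) Every $S\succ0$ has an explanation with $A'=-\mathrm{Id}$ and $\lfloor n/2\rfloor$ latent variables. Hence the characterization in Theorem 2 fails for $\ell=\lfloor n/2\rfloor$.*

*(b) Let $G[O]$ be a directed cycle containing the edge $x\to y$. One can add $2\lceil\sqrt n\,\rceil+1$ latent vertices without observed parents so that, generically, $m_{yx}$ can be varied while $G$, $C$, $S$ and all other entries of $A$ stay fixed.*

## 7 Conclusion and Future Work

A single stationary covariance identifies the direct effects of a large, sparse, strongly connected system despite latent confounding. Order $\sqrt n$ exogenous confounders cause no ambiguity in these effects. For order $n$ arbitrary latent variables, the ambiguity is described exactly by a rank.

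Our constants are large and the dependence on $\Delta$ is probably not optimal, so Theorems 2 and 3 say nothing about small graphs. They also give no bound on conditioning. Sharp constants, observed hubs, and efficient estimators with finite-sample guarantees remain open.

# Appendix

## A Proofs

Equation (1) has a unique solution whenever no two eigenvalues of $M$, equal or distinct, sum to zero. This solution is rational in $(M,C)$. We may therefore test whether a minor vanishes identically at unstable or complex parameters.

### A.1 Proof of Theorem 1

**Lemma 3 (Resonance).** *Fix disjoint pairs $\{i,j\}$ of distinct vertices, each joined by a trek, and let $\Pi$ be their symmetric $0/1$ adjacency matrix. Let $F$ be supported on the non-loop edges of $G$, and let $\lambda\in\mathbb R^V$ satisfy $\lambda_i+\lambda_j=0$ for each pair. For generic such $(\lambda,F,C)$, there are sequences $\mu\to\lambda$, $0\ne\varepsilon\to0$ and $\eta\ne0$ such that the solution of (1) for $M=\operatorname{diag}(\mu)+\varepsilon F$ is unique and satisfies $\eta\Sigma\to\Pi$.*

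*Proof.* Generically the $\lambda_a$ are distinct, and $\lambda_a+\lambda_b=0$ only for the given pairs. Near $(\mu,\varepsilon)=(\lambda,0)$, write $M=\Phi\operatorname{diag}(\theta)\Phi^{-1}$ analytically, with $\theta=\mu$ and $\Phi=\mathrm{Id}$ at $\varepsilon=0$. We use $(\theta,\varepsilon)$ as local coordinates. With $\tilde C=\Phi^{-1}C\Phi^{-\top}$,
$$\Sigma=\Phi X\Phi^\top,\qquad X_{ab}=-\tilde C_{ab}/(\theta_a+\theta_b).$$

Fix $\theta=\lambda$, and let $u^i$ be row $i$ of $\Phi^{-1}$. For $v\neq i$,
$$(\lambda_i-\mu_v)u^i_v=\varepsilon\sum_bu^i_bF_{bv}.$$
By induction, $u^i_v=O(\varepsilon^m)$ if the directed distance from $v$ to $i$ is at least $m$. If the distance equals $m$, the coefficient of $\varepsilon^m$ is a sum over the shortest paths. Each path contributes its own monomial in $F$, divided by $\prod_b(\lambda_i-\lambda_b)$ over its vertices $b\ne i$. So $u^i_v\not\equiv0$ for each ancestor $v$ of $i$. Since $C$ is generic, $\tilde C_{ij}(\lambda,\varepsilon)=\sum_vu^i_vC_{vv}u^j_v$ is nonzero for each pair and all small $\varepsilon\ne0$.

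Fix such an $\varepsilon$. For one end $j$ of each pair set $\theta_j=\lambda_j-\eta\,\tilde C_{ij}(\lambda,\varepsilon)$, and set $\theta_a=\lambda_a$ otherwise. As $\eta\to0$, we get $\eta X\to\Pi$. Now let $\varepsilon\to0$, so that $\Phi\to\mathrm{Id}$, and take a diagonal sequence. ∎

*Proof of Theorem 1.* A nonzero minor has a nonzero term in its expansion, and this term gives disjoint pairs joined by treks. Conversely, apply Lemma 3 to a largest family of such pairs. The corresponding square submatrix of $\Pi_{IJ}$ is a permutation matrix. So the same minor of $\Sigma$ is not identically zero. ∎

### A.2 Proof of Lemma 2

**Reduction.** By (1), the usual Hamiltonian matrix $H=\left(\begin{smallmatrix}M&C\\0&-M^\top\end{smallmatrix}\right)$ satisfies $[\mathrm{Id},-\Sigma]H=M[\mathrm{Id},-\Sigma]$. Let $K$ have the columns $H^j\binom{e_p}{0}$ and $H^j\binom{0}{e_p}$ for $p\in P$ and $0\le j\le h$. Let $K^+$ and $K^-$ be its upper and lower halves.

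Suppose that $\sum_jM^j\Sigma\alpha_j=\sum_jM^j\beta_j$ with $\beta_j\in\mathbb R^P$. Then $\binom\beta\alpha=\sum_jH^j\binom{\beta_j}{\alpha_j}$ satisfies $\beta=\Sigma\alpha$ and $\alpha=\sum_j(-M^\top)^j\alpha_j$. It therefore suffices to prove that, generically, $\alpha\in\operatorname{col}K^-$ and $\Sigma\alpha\in\operatorname{col}K^+$ imply $\alpha=0$.

**Degree bound.** Write $M=\operatorname{diag}(\mu)+\varepsilon F$ with $F$ off-diagonal, and fix a vertex $i$. Then $H=H_0+\mu_iH_1$, where $H_1$ has rank two and $H_0,H_1$ do not involve $\mu_i$. We have
$$H^j-H_0^j=\mu_i\sum_{l<j}H_0^lH_1H^{j-1-l}.$$
For all $j\le h$, the columns of this matrix lie in $\sum_{l<h}\operatorname{col}(H_0^lH_1)$. Thus $K$ is the sum of a matrix free of $\mu_i$ and a matrix of rank at most $2h$ whose entries have degree at most $h$ in $\mu_i$. By multilinearity, every minor of $K$ has degree at most $2h^2$ in $\mu_i$.

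**Normalized bases.** Choose columns of $K^-$ that form a basis of its column space over the field of rational functions. Among their nonzero maximal minors, take one of lowest order in $\varepsilon$, with row set $I$. Let $\hat K^-$ be the basis of the same space that equals the identity on the rows $I$. Do the same for $K^+$ with the rows $I$ deleted, obtaining $J\subseteq V\setminus I$ and $\hat K^+$. Then $|I|\le(h+1)|P|$ and $|J|\le2(h+1)|P|$.

Let $f(\mu,F,C)$ be the product of the lowest-order coefficients of the two chosen minors. Its degree in each $\mu_i$ is at most $4h^2$. By Cramer's rule, $\hat K^\pm$ are bounded near each point with $\varepsilon=0$ and $f\ne0$.

**Choice of pairs.** For each $i\in I$ in turn, choose a new partner $i^*\notin I\cup J$ that is joined to $i$ by a trek, and substitute $\mu_i=-\mu_{i^*}$ in $f$. Earlier substitutions do not raise the degree in $\mu_i$, so at most $4h^2$ choices make the polynomial zero. At most $4(h+1)|P|$ further vertices are unavailable. By hypothesis, we can therefore keep $f\not\equiv0$ throughout.

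Apply Lemma 3 to these pairs at a point with $f\neq0$. On the rows $\{i^*:i\in I\}$ and $J$, the matrix $[\eta\Sigma_{V\setminus I,V}\hat K^-,\ \hat K^+]$ equals
$$\begin{pmatrix}\mathrm{Id}+o(1)&O(1)\\o(1)&\mathrm{Id}\end{pmatrix}.$$
So $[\Sigma_{V\setminus I,V}\hat K^-,\ \hat K^+]$ generically has full column rank, which gives the required implication. ∎

### A.3 Proof of Proposition 1

Set
$$r=4k,\qquad\delta=2\Delta,\qquad w=3r\delta,\qquad q=4r\delta .$$
Since $r,\delta\ge4$, we have $w\ge2(r+1)\delta$ and $q\ge w+r+2\delta+1$.

We consider families $(P_j)_{j\in O}$ of subsets of $O$ with the following properties. The set $P_j$ contains $j$, and it contains the parent of $j$ in $T$ if that parent is observed. Each $P_j$ has at most $\delta$ elements, and each vertex lies in at most $\delta$ of the sets. Then each set meets at most $\delta^2$ members of the family. Among more than $m\delta^2$ indices, a greedy choice thus finds $m+1$ whose sets are disjoint.

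We first treat drifts supported on the tree.

**Lemma 4.** *Let $M$ be supported on $T$ and the self-loops, and let the free entries of $(M,C)$ be complex numbers that are algebraically independent over $\mathbb Q$. Let $O'\subseteq O$ with $|O\setminus O'|\le2r\delta$. Let $N\in\mathbb C^{O'\times O}$ have each row $N_j$ supported on $P_j$, and let $D$ be diagonal. If $Q=\operatorname{sym}(NS_{OO'})+D$ has rank at most $r$, then there is $\gamma\in\mathbb C$ such that $N_i=\gamma A_i$ for at least $w$ indices $i$.*

*Proof.* Any two vertices of $T$ are joined by a trek. By Theorem 1,
$$S_{IJ}\text{ has full rank for all disjoint }I,J\subseteq O. \tag{5}$$

**Covariances along the tree.** Number the vertices of $T$ as $1,2,\dots$ in depth-first preorder. Parents precede their children, and each non-leaf $p$ has the child $p+1$. Write $[t]=\{1,\dots,t\}$, and let $\pi(t)$ be the parent of $t$. The *parameters of $t$* are $m_{tt}$, $C_{tt}$ and, if $t>1$, $m_{t\pi(t)}$. The block $\Sigma_{[t][t]}$ is rational in the parameters of $1,\dots,t$.

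For $t>1$, put $\tilde M=M_{[t-1][t-1]}$. Equation (1) gives
$$\Sigma_{[t-1],t}=m_{t\pi(t)}\,g^t(m_{tt}),\qquad g^t(s)=-(\tilde M+s\,\mathrm{Id})^{-1}\Sigma_{[t-1],\pi(t)}. \tag{6}$$
We claim that the coordinates of $g^t(s)$ are linearly independent over $\mathbb C$. The eigenvalues $m_{aa}$ of $\tilde M$ are distinct. By partial fractions, it suffices that $u^\top\Sigma_{[t-1],\pi(t)}\ne0$ for each left eigenvector $u$. For the eigenvalue $m_{aa}$, normalize $u_a=1$. By (1),
$$u^\top\Sigma_{[t-1],\pi(t)}=-\sum_vu_vC_{vv}\big[(\tilde M+m_{aa}\mathrm{Id})^{-1}\big]_{\pi(t)v}.$$
Up to sign, the coefficient of $C_{11}$ is the product of the edge weights on the paths from the root to $a$ and to $\pi(t)$, divided by nonzero sums and differences of diagonal entries. It is nonzero, which proves the claim.

**Anchor rows.** For $j\in O'$, let $\operatorname{last}(j)$ be the largest element of $\{j\}\cup\operatorname{supp}N_j$. Each value is taken at most $\delta$ times. List $O'$ in nondecreasing order of $\operatorname{last}$. At most $k\Delta$ vertices have a latent parent in $T$. Among the first $q\delta^2+k\Delta$ indices we can thus choose a set $I$ of $q$ vertices that have no latent parent in $T$ and whose sets $P_i$ are disjoint.

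Put $t_0=\max_{i\in I}\operatorname{last}(i)$. If $\operatorname{last}(j)>t_0$, then $j\notin I$ and
$$Q_{Ij}=N_IS_{Oj}+\sum_{v\in P_j}N_{jv}S_{Iv}. \tag{7}$$

**Bad vertices.** Let $O_t=\{j\in O':\operatorname{last}(j)<t\}$. Choose nested sets $J_t\subseteq O_t$ that index row bases of $Q_{O_tO_t}$. By symmetry, $Q_{J_tJ_t}$ is invertible. The union $J^*$ of these sets has at most $r$ elements.

Call the numbers $N_{jv}$ and $D_{jj}$, for $j\in I\cup J^*$ and $v\in P_j$, the *data*. There are at most $(q+r)(\delta+1)$ of them. Let $\mathbb F_t$ be the field generated over $\mathbb Q$ by the data and the parameters of $1,\dots,t-1$.

Call $t$ *bad* if $J_{t+1}\ne J_t$ or if the parameters of $t$ are algebraically dependent over $\mathbb F_t$. The transcendence degrees of the extensions $\mathbb F_{t+1}/\mathbb F_t$ add up to at least the number of parameters minus the number of data. The number of bad vertices is therefore at most
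$$r+(q+r)(\delta+1)\le6r\delta^2 .$$

**Rows that end at a vertex which is not bad.** Suppose that $t=\operatorname{last}(j)>t_0$ is not bad. Since $J_{t+1}=J_t$,
$$Q_{Ij}\in U_t:=\operatorname{col}Q_{IJ_t}, \tag{8}$$
and $Q_{IJ_t}$ has entries in $\mathbb F_t$.

We claim that $t=j$. Otherwise $j<t$ and $N_{jt}\ne0$. By (7) and (8), $S_{It}$ then lies in the span of $U_t$, the vector $N_IS_{Oj}$, and the vectors $S_{Iv}$ with $v\in P_j$ and $v<t$. This span is defined over $\mathbb F_t$ and has dimension at most $r+\delta<q$. So a nonzero linear form over $\mathbb F_t$ annihilates $g^t_I(m_{tt})$. As $m_{tt}$ is transcendental over $\mathbb F_t$, this contradicts the independence of the coordinates of $g^t$.

**Choice of an edge.** Let $U=\operatorname{col}Q_{IO'}$, so that $\dim U\le r$. Call $j$ *degenerate* if the vectors $S_{Iv}$, $v\in P_j$, are linearly dependent modulo $U$. At most $q\delta$ sets $P_j$ meet $I$. Among the other indices, at most $r\delta^2$ are degenerate. Otherwise $r+1$ of them would have disjoint sets, and (5), with $(r+1)\delta\le q$, would yield $r+1$ independent vectors in $U$.

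Discard the following vertices $j$ of $T$:

- those outside $O'$, at most $k+2r\delta$;
- those with $\operatorname{last}(j)\le t_0$, at most $q\delta^2+k\Delta+\delta$;
- those for which $\operatorname{last}(j)$ is bad, at most $6r\delta^3$;
- the degenerate ones, at most $q\delta+r\delta^2$.

The total is at most $10r\delta^3+5r\delta^2+3r\delta<12r\delta^3$. The tree has at least $(n-1)/\Delta>24r\delta^3$ non-leaves, and each vertex lies in at most two pairs $(p,p+1)$. Hence there is an edge $p\to t=p+1$ with neither end discarded.

For this edge, $\operatorname{last}(p)=p>t_0$, $\operatorname{last}(t)=t$ and $J:=J_p=J_t=J_{t+1}$. The six parameters
$$\lambda=m_{pp},\quad\mu=m_{tt},\quad a=m_{p\pi(p)},\quad b=m_{tp},\quad C_{pp},\quad C_{tt}$$
are algebraically independent over $\mathbb F:=\mathbb F_p$. Write $g=g^p$. By (1), (6) and the resolvent identity,
$$\Sigma_{[p-1],p}=a\,g(\lambda),\qquad\Sigma_{[p-1],t}=ab\,\frac{g(\mu)-g(\lambda)}{\mu-\lambda}. \tag{9}$$

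**The columns $Q_{Ip}$ and $Q_{It}$.** Let $U'$ be spanned by $U_p$ and the vectors $S_{Iv}$ with $v\in P_p\cup P_t$ and $v<p$. It is defined over $\mathbb F$, and $\dim U'\le r+2\delta\le q-2$. We write $\equiv$ for equality modulo $U'$.

Two independent linear forms over $\mathbb F$ that vanish on $U'$ send $g_I(s)$ to linearly independent functions $\phi_1,\phi_2\in\mathbb F(s)$. Then $\phi_1(\lambda)\phi_2(\mu)\ne\phi_2(\lambda)\phi_1(\mu)$. So $g_I(\lambda)$ and $g_I(\mu)$ are linearly independent modulo $U'$.

The rows $N_I$ and $A_I$ are supported on $[p-1]$, so they can be applied to $g$. For $j=p$, equations (7)–(9) give $N_Ig(\lambda)+N_{pp}g_I(\lambda)\equiv0$. Hence $N_{pp}=f(\lambda)$ for some $f\in\mathbb F(s)$. Since $\lambda$ is transcendental over $\mathbb F$,
$$N_Ig(s)\equiv-f(s)\,g_I(s)\quad\text{identically in }s. \tag{10}$$
For $j=t$, equations (7)–(10) give
$$\frac{b}{\mu-\lambda}\Big[(N_{tt}-f(\mu))g_I(\mu)-(N_{tt}-f(\lambda))g_I(\lambda)\Big]+N_{tp}\,g_I(\lambda)\equiv0 .$$
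Therefore
$$N_{tt}=f(\mu),\qquad N_{tp}=b\,\frac{f(\mu)-f(\lambda)}{\mu-\lambda}. \tag{11}$$

**The entry $Q_{pt}$.** Let $\mathbb F'=\mathbb F(\lambda,\mu,a,b)$. By (9), this field contains $\Sigma_{vp}$ and $\Sigma_{vt}$ for all $v<p$. For $j=p$ and $j=t$, conditions (7) and (8) form a linear system over $\mathbb F'$ in the unknowns $N_{jv}$, where $v\in P_j$ and $v\le j$. Its solution is unique because $j$ is not degenerate. Thus $N_p$ and $N_t$ have entries in $\mathbb F'$, and so do $Q_{pJ}$ and $Q_{Jt}$. Since $Q_{O_{t+1}O_{t+1}}$ has rank $|J|$,
$$Q_{pt}=Q_{pJ}Q_{JJ}^{-1}Q_{Jt}\in\mathbb F'.$$
By the definition of $Q_{pt}$, this means that
$$(N_{pp}+N_{tt})\Sigma_{pt}+N_{tp}\Sigma_{pp}\in\mathbb F'.$$
The entries $(p,t)$ and $(p,p)$ of (1) give
$$(\lambda+\mu)\Sigma_{pt}+b\,\Sigma_{pp}\in\mathbb F',\qquad2\lambda\Sigma_{pp}+C_{pp}\in\mathbb F'.$$
As $C_{pp}\notin\mathbb F'$, we have $\Sigma_{pp}\notin\mathbb F'$. Eliminating $\Sigma_{pt}$ therefore yields $N_{tp}=b(N_{pp}+N_{tt})/(\lambda+\mu)$. With (11),
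$$\frac{f(\mu)-f(\lambda)}{\mu-\lambda}=\frac{f(\mu)+f(\lambda)}{\mu+\lambda},$$
that is, $\lambda f(\mu)=\mu f(\lambda)$. Hence $f(s)=\gamma s$ for a constant $\gamma$.

**Conclusion.** No vertex of $I$ has a latent parent in $T$, so (6) gives $A_Ig(s)=-s\,g_I(s)-\Sigma_{I\pi(p)}$. With (10),
$$(N_I-\gamma A_I)\,g(s)\equiv\gamma\,\Sigma_{I\pi(p)} .$$
The values of $g$ span $\mathbb C^{[p-1]}$, so $N_I-\gamma A_I$ has rank at most $r+2\delta+1$. Its rows have disjoint supports. At least $q-r-2\delta-1\ge w$ of them therefore vanish. ∎

*Proof of Proposition 1.*

**Parameter specialization.** The assertion about $(M,C)$ is a first-order statement in the language of fields. By quantifier elimination (Marker, 2002, Chapter 3), it is equivalent, in all algebraically closed fields of characteristic zero, to one Boolean combination of polynomial equations over $\mathbb Q$. So it holds generically once it holds at one point with algebraically independent coordinates in one such field.

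We use the field $\mathbb K$ of complex Puiseux series in $\varepsilon$, with its non-archimedean absolute value. An element with $|x|\le1$ has a residue in $\mathbb C$, its constant term. Taking residues cannot raise the rank of a matrix. The norm of a row or matrix is the largest absolute value of an entry.

Take $M=M^0+\varepsilon M^1$, where $M^0$ is supported on $T$ and the self-loops, and $M^1$ on the other edges. Let the free entries of $M^0,M^1,C$ be algebraically independent complex numbers. The residues $A^0$ and $S^0$ of $A$ and $S$ are those of the tree model, so $S^0$ satisfies (5).

Let $N$ and $D$ over $\mathbb K$ satisfy the hypothesis. The sets $P_j=\{j\}\cup\operatorname{supp}N_j\cup\operatorname{supp}A_j$ form a family as above. For $c\in\mathbb K$, put
$$N^c=N-cA,\qquad D^c=D-cC_{OO},\qquad Q^c=\operatorname{sym}(N^cS)+D^c .$$
By (2), $Q^c=Q^0+c\operatorname{sym}(BY)$ has rank at most $r$. Let $\theta(c)$ be the $w$-th smallest row norm of $N^c$.

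**At most $r\delta$ rows of $N^c$ have norm greater than $\theta(c)$.** Suppose there are more. Divide each of them by an entry of largest absolute value, and take residues. The resulting rows are nonzero, and each column has at most $\delta$ nonzero entries, so their rank exceeds $r$. Choose $r+1$ independent ones, forming a matrix $\bar N_I$, and let $P_I=\bigcup_{i\in I}P_i$.

Since $w\ge2|P_I|$, there is a set $J$ of $|P_I|$ indices outside $P_I$ whose rows have norm at most $\theta(c)$. Under the same row scaling, the matrix
$$Q^c_{IJ}=N^c_IS_{OJ}+S_{IO}(N^c_J)^\top$$
has residue $\bar N_{IP_I}S^0_{P_IJ}$. By (5), this residue has rank $r+1$, a contradiction.

**The minimum of $\theta$ is zero.** We have $\theta(c)=\min_{|J|=w}\|N_J-cA_J\|$. For fixed $J$, the ultrametric inequality shows that this norm is minimized by the $c$ that cancels an entry at which $A_J$ is largest. So $\theta$ attains its minimum, say at $c$.

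Suppose that $\theta(c)>0$, and choose $\kappa\in\mathbb K$ with $|\kappa|=\theta(c)$. Remove from $O$ the at most $r\delta$ indices whose rows have larger norm. At most $r$ of the remaining indices have $|D^c_{ii}|>|\kappa|$, because $r+1$ of them would give a nonzero principal minor of $Q^c$. Remove these too, and call the remaining set $O'$.

Lemma 4 applies to the residues of $N^c_{O'}/\kappa$ and $D^c_{O'O'}/\kappa$. It gives $\gamma\in\mathbb C$ such that $N^c_i/\kappa$ has residue $\gamma A^0_i$ for at least $w$ indices. Then $\theta(c+\kappa\gamma)<\theta(c)$, a contradiction.

**Conclusion.** Since $\theta(c)=0$, the matrix $N^c$ has at most $r\delta$ nonzero rows. On the remaining indices, the principal submatrix of $Q^c$ equals that of $D^c$, which therefore has at most $r$ nonzero entries. Let $P$ consist of the positions of these entries and the sets $P_i$ of the nonzero rows. Then $|P|\le r+r\delta^2\le17\Delta^2k$. ∎

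### A.4 Proof of Theorem 3

**Lemma 5.** *Let $A$ be generic on a strongly connected graph with all self-loops. A nonzero vector in an $A^\top$-invariant subspace of dimension $m$ has fewer than $m$ zero entries.*

*Proof.* The eigenvalues are generically distinct, so invariant subspaces are spanned by eigenvectors over $\mathbb C$. It suffices to show that all minors of the matrix of left eigenvectors are generically nonzero.

Work among the complex matrices on the graph with distinct eigenvalues. Near a generic diagonal matrix $\Lambda$, label the eigenvalues by the vertices. Given a directed cycle with vertex set $K$, add weight $\tau$ on one of its edges and weight $1$ on the others. At $\tau=0$, this matrix is joined to $\Lambda$ by a path with constant eigenvalues. The eigenvalues labeled by $K$ solve $\prod_{i\in K}(s-\lambda_i)=\tau$, and the others are constant.

The polynomial on the left has simple critical points with distinct critical values. Its monodromy group is thus transitive and generated by transpositions, so it is the symmetric group on $K$. Every edge lies on a cycle and the graph is connected. Hence loops based at $\Lambda$ induce all permutations of the eigenvalues.

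The minor with eigenvalue labels $J$ and coordinates $J$ is nonzero near $\Lambda$. If the minor with labels $J'$ and coordinates $J$ vanished identically there, analytic continuation along a loop taking $J'$ to $J$ would give a contradiction. So all minors are nonzero on a nonempty open set. This property is constructible, and therefore holds generically. ∎

*Proof of Theorem 3.* Discard the latent vertices without observed descendants. Every vertex is then joined by treks to all of $O$, and (A2) and (A3) hold. Take $c,P,R,Z,\mathcal B$ from the proof of Theorem 2. Write $\mathcal K_j=\mathcal K_j(P\cup L)$, so that $\mathcal B+A\mathcal B\subseteq\mathcal K_2$. Let $\mathcal Z\subseteq\mathbb R^{P\cup L}$ and $\mathcal Y\subseteq\mathbb R^O$ be the row spaces of $Z$ and $Y'$.

**Near invariance.** For an exogenous explanation, the block $(L',O)$ of (1) reads
$$M'_{L'L'}Y'+Y'A'^\top+\Sigma'_{L'L'}B'^\top=0. \tag{12}$$
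Let $\xi\in\mathbb R^O$ be orthogonal to $\mathcal Y+\mathcal B+A\mathcal B$. Then $A'^\top\xi=cA^\top\xi$ is orthogonal to $\mathcal B$. By (4), $Y'\xi=0$ and (12),
$$0=(A'^\top\xi)^\top R\xi=(Y'A'^\top\xi)^\top B'^\top\xi=-(B'^\top\xi)^\top\Sigma'_{L'L'}(B'^\top\xi).$$
Positive definiteness gives $B'^\top\xi=0$. Then $R\xi=0$, and so $Z\Sigma_{VO}\xi=0$ by (4).

Thus both $\operatorname{col}B'$ and $\Sigma_{OV}\mathcal Z$ lie in $\mathcal Y+\mathcal B+A\mathcal B$. Equation (12) also gives $A'\mathcal Y\subseteq\mathcal Y+\operatorname{col}B'$. Since $\operatorname{col}(A'-cA)\subseteq\mathbb R^P$ and $c\neq0$, we obtain
$$\Sigma\mathcal Z\subseteq\mathcal Y+\mathcal K_2,\qquad M\mathcal Y\subseteq\mathcal Y+\mathcal K_2. \tag{13}$$

**Case 1.** Choose a linear map $\Theta$ on $\mathcal Y$ with $(M-\Theta)\mathcal Y\subseteq\mathcal K_2$. By induction, $(M^j-\Theta^j)\mathcal Y\subseteq\mathcal K_{j+1}$. The characteristic polynomial $\chi$ of $\Theta$ has degree at most $k$. By (13) and the Cayley–Hamilton theorem, $\chi(M)\Sigma z\in\mathcal K_{k+2}$ for all $z\in\mathcal Z$. Lemma 2 applies with $h=k+2$, because
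$$4(k+3)\cdot18\Delta^2k+4(k+2)^2<300\Delta^2k^2\le n .$$
It gives $\chi(-M^\top)z=0$.

**Case 2.** Here $\dim\mathcal Y\le|L|=\operatorname{rank}B\le\dim\mathcal Z\le k$, where the last inequality follows from (3). By (A1), Lemma 2 applies with $h=3$. It shows that $\Sigma\mathcal Z\cap\mathcal K_2=0$, so comparing dimensions in (13) gives $\Sigma\mathcal Z+\mathcal K_2=\mathcal Y+\mathcal K_2$. For each $z\in\mathcal Z$ there is then $z'\in\mathcal Z$ with $M\Sigma z-\Sigma z'\in\mathcal K_3$. Lemma 2 gives $M^\top z=-z'\in\mathcal Z$.

**Conclusion.** In both cases, each row of $Z$ lies in an $M^\top$-invariant subspace of dimension at most $k$. Since $M_{LO}=0$, we have $(M^\top z)_O=A^\top z_O$. So each row of $A'-cA$ lies in an $A^\top$-invariant subspace of dimension at most $k$. The row has at least $n-2\Delta\ge k$ zero entries, and therefore vanishes by Lemma 5. The last assertion follows from $C'_{ii}=cC_{ii}$ for $i\notin P$. ∎

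### A.5 Proof of Proposition 2

**Part (a).** Let $\tau$ be a median eigenvalue of $2S$. Then $2S-\tau\,\mathrm{Id}$ has at most $\lfloor n/2\rfloor$ eigenvalues of each sign. It is thus a sum of $\lfloor n/2\rfloor$ matrices of the form
$$aa^\top-bb^\top=\operatorname{sym}\big(\tfrac12(a+b)(a-b)^\top\big).$$
Lemma 1 applies with $A'=-\mathrm{Id}$ and $C'_{OO}=\tau\,\mathrm{Id}$. On the other hand, a generic $A$ has distinct eigenvalues, so $\operatorname{rank}(A'-cA)\ge n-1>\lfloor n/2\rfloor$ for all $c$.

**Part (b).** Let $q=\lceil\sqrt n\,\rceil$. Choose $o_1,\dots,o_q\in O$ so that each vertex of the cycle is reached from one of them in at most $q-1$ steps. Add latent roots $w_1,\dots,w_q$ with edges $w_t\to o_t$. Add latent vertices $u_1,\dots,u_{q+1}$ with all edges $w_t\to u_s$ and $u_s\to y$.

Put $U=\{u_s\}$, $W=\{w_t\}$, $\bar O=O\cup W$, $\bar A=M_{\bar O\bar O}$ and $\bar S=\Sigma_{\bar O\bar O}$. The matrix $\bar A$ is stable because $M$ is block triangular. Equation (1) gives
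$$\operatorname{sym}(\bar A\bar S+e_y\rho^\top)+C_{\bar O\bar O}=0,\qquad\rho=\sum_sm_{yu_s}\Sigma_{\bar Ou_s}.$$
For $v\in\mathbb R^{\bar O}$, let $\Psi(v)$ be the symmetric solution of $\operatorname{sym}(\bar A\Psi+e_yv^\top)=0$. The map $\Psi$ is linear, and
$$\frac{\partial\bar S}{\partial m_{u_sw_t}}=\Psi\Big(\frac{\partial\rho}{\partial m_{u_sw_t}}\Big),\qquad\frac{\partial\bar S}{\partial m_{yx}}=\Psi\Big(\bar Se_x+\frac{\partial\rho}{\partial m_{yx}}\Big).$$

We show that the vectors $\partial\rho/\partial m_{u_sw_t}$ span $\mathbb R^{\bar O}$ at one point, and hence generically. Take $M_{UW}=0$, $m_{yu_s}=1$, $m_{w_tw_t}=-1$, distinct $m_{u_su_s}=\mu_s<0$, and a stable $A$ with nonzero cycle weights. The block $\Sigma_{UU}$ is even in $M_{UW}$, as reversing the signs of the variables in $W$ shows. Its derivative therefore vanishes at this point. The blocks $(\bar O,u_s)$ and $(\bar O,w_t)$ of (1) then give
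$$\frac{\partial\rho}{\partial m_{u_sw_t}}=-(\bar A+\mu_s\mathrm{Id})^{-1}\Sigma_{\bar Ow_t}=C_{w_tw_t}(\bar A+\mu_s\mathrm{Id})^{-1}(\bar A-\mathrm{Id})^{-1}e_{w_t}.$$
By partial fractions, these vectors span an invertible image of $\operatorname{span}\{\bar A^je_{w_t}:0\le j\le q,\ 1\le t\le q\}$. Each vertex of $\bar O$ has exactly one other child in $\bar O$. This span thus contains the unit vector of every vertex within $q$ steps of $W$ in $G[\bar O]$, so it equals $\mathbb R^{\bar O}$.

Generically, then, $\partial\bar S/\partial m_{yx}$ is a linear combination of the matrices $\partial\bar S/\partial m_{u_sw_t}$. By the constant rank theorem, $m_{yx}$ can be varied together with $M_{UW}$ while $\bar S$, and hence $S$, stays fixed. ∎
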